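# An L log log L Threshold for Classification and Estimation by Minimum Description Length

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Let $\mathcal P$ be an arbitrary family of densities with respect to a probability measure, sampled i.i.d. We ask whether some two-part code, with hypotheses taken from $\mathcal P$, has a minimum description length estimate that is consistent at every member of $\mathcal P$. If each member satisfies $\int p\log\log(e+p)<\infty$, then some code gives almost sure convergence in the weak topology. No weaker moment condition suffices. For each weaker condition there is a compact family satisfying it on which no nonrandom sieve or penalty, even one depending on the sample size, makes maximum likelihood over the family consistent. The condition $\int p\,\varphi(p)<\infty$, with $\varphi$ nondecreasing, guarantees that every solvable classification into disjoint sets is solved by a code if and only if $\varphi(t)/\log\log t\to\infty$. If $\varphi$ is a positive power of the logarithm, every consistently estimable parameter in a separable metric space is estimated consistently by a code. On quantized data, codes solve the classification problems of Zeitouni and Kulkarni without any domination. The codes are not constructed effectively.

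**Abbreviated Title:** Classification by Two-Part Codes.

**Keywords:** Minimum Description Length, Penalized Likelihood, Sieves, Hypothesis Testing.

**Mathematics Subject Classifications:** Primary: 62G20; Secondary: 62B10, 62G07, 62G10.

## 1 Introduction

This paper asks when a statistical problem that can be solved at all can be solved by maximizing a penalized likelihood. We have three questions in mind.

1. Given a family of densities, is there a sieve, penalty or code that makes maximum likelihood consistent at every member of the family?

2. Suppose some rule decides between $A$ and its complement with finitely many mistakes. Is there a two-part code whose shortest description of the data does the same?

3. Suppose a parameter has a consistent estimator. Can it be read off from the shortest description?

The second question comes from Zeitouni and Kulkarni (1993). Extending Cover (1973), they classify measures on a compact space, with errors allowed only on a null set of a given prior. Their rule resembles the Minimum Description Length (MDL) principle, as they point out, and they compare it with the estimator of Barron and Cover (1991). But it measures fit by the Prohorov distance from the empirical measure, and no likelihood enters. Other general criteria for the existence of consistent procedures, such as those of Le Cam and Schwartz (1960), Dembo and Peres (1994) and Boeken et al. (2026), do not produce likelihood rules either.

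Unpenalized maximum likelihood can be inconsistent; see Bahadur (1958) and Le Cam (1990). The standard remedies are sieves and penalties (Grenander (1981), Geman and Hwang (1982)). Their general theory relies on integrable envelopes, as in Wald (1949), on convexity, as in Pfanzagl (1988), or on approximation of the truth in relative entropy or a stronger divergence, as in Wong and Shen (1995). Birgé (2006) discusses these limitations and avoids them by using tests instead.

The closest result to ours is that of Barron and Cover, whose estimator is consistent at each density that the code approximates in relative entropy. Even for bounded densities, no code need approximate the whole family in that sense. For example, any two distinct uniform laws on half circles are at infinite relative entropy. Kleijn and Zhao (2017) study the same obstacle for posteriors. We know of no earlier theorem giving a consistent code for an arbitrary family of bounded densities, and of no example defeating all sieves and penalties at once.

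The answers depend on how large the densities are. Let $\Sigma$ be a Polish space, and let $X_1,X_2,\ldots$ be i.i.d. with unknown law $P\in\mathcal P\subset\mathcal M_1(\Sigma)$. For a nondecreasing $\varphi:[0,\infty)\to[0,\infty)$, consider the following assumption.

**M-$\varphi$)** There is a probability measure $\lambda$ with respect to which every $P\in\mathcal P$ has a density $p$ satisfying $\int p\,\varphi(p)\,d\lambda<\infty$.

The integrals need not be bounded over $\mathcal P$, and $\mathcal P$ need not be compact, convex or measurable. Put
$$\psi(t)=\log\log(e+t).$$

Section 2 answers question 1 affirmatively, in the weak topology, under M-$\psi$. It answers question 2 affirmatively under M-$\varphi$ with $\varphi/\psi\to\infty$. Section 3 does the same for question 3 when $\varphi$ is a positive power of the logarithm. Section 4 shows that both conditions of Section 2 are exact; we do not determine the exact condition for question 3. Section 5 treats undominated families and dependent observations.

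We now define the rules. A *code* is a countable set $\Gamma\subset\mathcal P$ with integer lengths $L(Q)$ such that $\sum_{Q\in\Gamma}2^{-L(Q)}\le1$. It depends neither on the data nor on the sample size. Write $q_n$ for the density of $X^n=(X_1,\ldots,X_n)$ under $Q$.

**Decision Rule** Choose $\hat P_n\in\Gamma$ to minimize $L(Q)-\log_2q_n(X^n)$, that is, to maximize the *score* $2^{-L(Q)}q_n(X^n)$. Answer every question about $P$ as though $P=\hat P_n$.

Each positive statement about $\hat P_n$ includes the assertion that, almost surely for all large $n$, the maximal score is positive and attained. It holds for every choice of maximizer.

## 2 Estimation and Classification into Disjoint Sets

We build the code greedily. Each hypothesis already chosen has some score on samples that are atypical for it. Further hypotheses are added to beat that score, and their scores must be beaten in turn. Beating a given score costs a factor equal to the number of dyadic scales of a likelihood ratio. Atypical samples have exponentially small probability, so we can afford $e^{o(n)}$ scales. This is the origin of the iterated logarithm. Greedy covering by level sets of likelihood ratios was used by Ryabko (2018) to construct Bayesian predictors on finite alphabets.

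The three lemmas of this section do not use independence. We assume only that $X^n$ takes values in a measurable space $\Omega_n$ and has, under each $P\in\mathcal P$, a finite density $p_n$ with respect to a probability measure $\lambda_n$.

**Lemma 1** Let $\Lambda\ge n\ge10$. Let $g\ge0$ and $b\ge2^{-\Lambda}$ be measurable functions on $\Omega_n$ with $\int b\,d\lambda_n\le1$. Suppose that
$$Q(g\le b,\ q_n\le2^\Lambda)>n^{-2}.$$
Then there is an integer power $u$ of $2$, with $u\ge4^{-\Lambda}$, such that
$$\int\big[(g\vee uq_n)\wedge2b-g\wedge2b\big]\,d\lambda_n\ge\frac{u}{24n^2\Lambda}.\tag{2.1}$$

**Proof** Since $E_Q(b/q_n)\le1$, we have $Q(b/q_n>2n^2)\le1/(2n^2)$. So with $Q$-probability at least $1/(2n^2)$,
$$g\le b\qquad\text{and}\qquad4^{-\Lambda}\le b/q_n\le2n^2.$$
This range meets at most $2\Lambda+\log_2(2n^2)+2\le3\Lambda$ of the intervals $(u/4,u/2]$ with $u$ a power of $2$. For one of them, the event $\{g\le b,\ u/4<b/q_n\le u/2\}$ has $Q$-probability at least $1/(6n^2\Lambda)$. On that event the integrand in (2.1) is at least $b>uq_n/4$. Elsewhere it is nonnegative. □

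To iterate this step we need some bookkeeping. Fix a function $c:\mathcal P\to[0,1]$, which will be zero until Section 3.

**Definition** A *task* $\tau$ consists of a sample size $n_\tau\ge10$, a number $\Lambda_\tau\ge n_\tau$ and a class $\mathcal C_\tau\subset\mathcal P$. Fix a countable set of tasks.

An *entry* $(\tau_i,Q_i,u_i,U_i)$ consists of a task $\tau_i$, whose size we write as $n_i$, a law $Q_i\in\mathcal C_{\tau_i}$, a power of two $u_i\ge4^{-\Lambda_{\tau_i}}$, and a measurable set $U_i\subset\Omega_{n_i}$. A list of entries is *admissible* if $\sum_in_iu_i\le1$.

A *demand* assigns to each finite admissible list $\sigma$ and each task $\tau$ a measurable function $b^\sigma_\tau\ge2^{-\Lambda_\tau}$ on $\Omega_{n_\tau}$. These functions must not decrease when $\sigma$ is extended, and must satisfy
$$\sum_\tau n_\tau^3\Lambda_\tau\int b_\tau^\sigma\,d\lambda_{n_\tau}\le\frac1{48}.\tag{2.2}$$

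An admissible list has only finitely many entries for each task. We put
$$g^\sigma_\tau=\max\{u_iq_{i,n_\tau}:\tau_i=\tau\},\qquad\max\emptyset=0.$$
For an infinite list, $b^\sigma_\tau$ denotes the increasing limit along its initial segments.

**Lemma 2** For every demand there is a finite or infinite admissible list $\sigma$ with the following two properties. For every task $\tau$ of size $n$ and every $P\in\mathcal C_\tau$,
$$P\big(g^\sigma_\tau<b^\sigma_\tau,\ p_n\le2^{\Lambda_\tau}\big)\le2n^{-2}.\tag{2.3}$$
For every entry $i$ and every $P\in\mathcal C_{\tau_i}$,
$$Q_i(U_i)-P(U_i)\ge n_i^{-2}\big(c(Q_i)-c(P)\big)-n_i^{-3}-P\big(p_{n_i}>2^{\Lambda_{\tau_i}}\big).\tag{2.4}$$

**Proof** Enumerate the tasks and start with the empty list. Given a finite admissible $\sigma$ and a task $\tau$ of size $n$, put $U_\tau=\{g_\tau^\sigma\le b_\tau^\sigma\}$ and
$$e_\tau(P)=P\big(U_\tau\cap\{p_n\le2^{\Lambda_\tau}\}\big)-n^{-2}(1+c(P)).$$
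Call $\tau$ *open* if $e_\tau(P)>0$ for some $P\in\mathcal C_\tau$. If no task is open, stop. Otherwise take the first open task $\tau$, and choose $Q\in\mathcal C_\tau$ with
$$e_\tau(Q)>0,\qquad e_\tau(Q)\ge\sup_{P\in\mathcal C_\tau}e_\tau(P)-n^{-3}.$$
Take $u$ from Lemma 1, applied to $g_\tau^\sigma$ and $b_\tau^\sigma$, and append $(\tau,Q,u,U_\tau)$. The choice of $Q$ gives (2.4).

We check that the new list $\sigma'$ is admissible. For any task $\tau$, the integral $\int g_\tau\wedge2b_\tau$ does not decrease when either function increases. Each entry for $\tau$ raised it by at least the amount in (2.1). Hence
$$\sum_{i:\,\tau_i=\tau}\frac{u_i}{24n_\tau^2\Lambda_\tau}\le\int g_\tau^{\sigma'}\wedge2b_\tau^\sigma\,d\lambda_{n_\tau}\le2\int b_\tau^\sigma\,d\lambda_{n_\tau},$$
where the sum runs over $\sigma'$. Multiply by $24n_\tau^3\Lambda_\tau$ and sum over $\tau$. By (2.2), $\sum_in_iu_i\le1$.

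The final list is therefore admissible, and each task is served finitely often. Whenever $\tau$ is open, either $\tau$ or an earlier task is served. So from some step on, $\tau$ is not open and $g_\tau$ is constant. From then on the sets $U_\tau$ increase, and their union contains the final set $\{g_\tau<b_\tau\}$. This gives (2.3). □

Such a list yields a code. Take powers of two $w_i\le u_i$, let $\Gamma=\{Q_i\}$, and put $2^{-L(Q)}=\max\{w_i:Q_i=Q\}$. The sum $\sum_iw_iq_{i,n}$ is finite $\lambda_n$-almost everywhere. So, almost surely, the maximal score is attained whenever it is positive. Every maximizer is $Q_i$ for an entry that maximizes $w_iq_{i,n}(X^n)$.

The next lemma makes the estimate respect any prescribed notion of an atypical sample.

**Lemma 3** For each $n$, let there be at most $n+1$ indices $\tau$ of size $n_\tau=n$, each with a number $\Lambda_\tau\ge n$. Let $E_\tau(P)\subset\Omega_{n_\tau}$ be measurable sets such that
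$$r(P):=\sum_\tau n_\tau^4\Lambda_\tau P(E_\tau(P))<\infty\qquad\text{for every }P\in\mathcal P.$$
Then there is a code with the following property. Let $P\in\mathcal P$, and let $\tau(n)$ be indices of size $n$, defined for all large $n$, such that $p_n(X^n)\le2^{\Lambda_{\tau(n)}}$ eventually, $P$-a.s. Then eventually, $P$-a.s.,
$$X^n\notin E_{\tau(n)}(P)\cup E_{\tau(n)}(\hat P_n).$$

**Proof** Use the indices of size at least $100$ as tasks, with $\mathcal C_\tau=\{P:r(P)\le n_\tau\}$. Put
$$b_\tau^\sigma=2^{-\Lambda_\tau}+\sum_iu_i\,q_{i,n_\tau}\mathbf 1_{E_\tau(Q_i)},$$
where the sum runs over all entries of $\sigma$. Since $r(Q_i)\le n_i$, the left side of (2.2) is at most
$$\sum_{n\ge100}(n+1)n^42^{-n}+\frac1{100}\sum_iu_ir(Q_i)\le\frac1{50}.$$
Apply Lemma 2 and take $w_i=u_i$.

The law $P$ belongs to $\mathcal C_{\tau(n)}$ for large $n$. By (2.3) and the Borel–Cantelli lemma, eventually $g_{\tau(n)}(X^n)\ge b_{\tau(n)}(X^n)$. The maximal score is then positive, and it strictly exceeds the score of every entry with $X^n\in E_{\tau(n)}(Q_i)$. Finally, the events $X^n\in E_{\tau(n)}(P)$ occur finitely often because $r(P)<\infty$. □

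We return to i.i.d. observations, with $\lambda_n=\lambda^n$. Recall that nonnegative integrable i.i.d. variables $Z_i$ satisfy $\max_{i\le n}Z_i=o(n)$ almost surely.

**Theorem 1** Assume M-$\psi$. There is a code such that $\hat P_n\to P$ weakly, $P$-a.s., for every $P\in\mathcal P$. If $\mathcal P$ is compact in total variation, the convergence holds in total variation.

**Proof** Let $f_1,f_2,\ldots:\Sigma\to[0,1]$ be continuous functions that determine weak convergence. Let $\mu_n$ be the empirical measure. For $1\le j\le n^{1/4}$ put
$$\Lambda_{(n,j)}=ne^{n/j^2},\qquad E_{(n,j)}(P)=\Big\{\max_{k\le j}|\mu_nf_k-Pf_k|>1/j\Big\}.$$
Hoeffding's inequality gives $P(E_{(n,j)}(P))\le2je^{-2n/j^2}$. Thus $r(P)\le\sum_n2n^6e^{-\sqrt n}<\infty$.

Fix $P$ and $j$. We have $\log_2t\le2e^{\psi(t)}$, and $\max_{i\le n}\psi(p(X_i))=o(n)$ a.s. Hence $\log_2p_n(X^n)\le\Lambda_{(n,j)}$ eventually. By Lemma 3, eventually $|\hat P_nf_k-Pf_k|\le2/j$ for all $k\le j$. This proves weak convergence. On a set that is compact in total variation, the two topologies agree. □

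**Theorem 2** Assume M-$\varphi$, where $\varphi(t)/\psi(t)\to\infty$ as $t\to\infty$. Let $A_1,A_2,\ldots$ be a finite or countable partition of $\mathcal P$. Suppose that some measurable rules $T_k(X^k)$ name the class of $P$ with probability tending to one, for every $P\in\mathcal P$. Then the code in Theorem 1 can be chosen so that, for every $P\in\mathcal P$, almost surely $\hat P_n$ lies in the class of $P$ for all large $n$.

**Proof** Let $s_n=\sup\{\psi(t):\varphi(t)\le n\}$, with $\sup\emptyset=0$. The hypothesis on $\varphi$ gives $s_n=o(n)$, and it implies M-$\psi$. To the indices in the preceding proof add $(n,0)$, with $\Lambda_{(n,0)}=2ne^{s_n}$. Eventually $\varphi(p(X_i))\le n$ for all $i\le n$, and then $\log_2p_n(X^n)\le\Lambda_{(n,0)}$.

We use the familiar amplification by majority vote (see Nobel (2006)). Choose integers $k_n\le n$ tending to infinity so slowly that $m_n=\lfloor n/k_n\rfloor$ satisfies $m_n/(s_n+\log n)\to\infty$. Apply $T_{k_n}$ to $m_n$ disjoint blocks of the sample. Let $E_{(n,0)}(P)$ be the event that at most half of the answers name the class of $P$.

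For large $n$ each answer is correct with probability at least $3/4$, so $P(E_{(n,0)}(P))\le e^{-m_n/8}$. Hence $r(P)$ is still finite. By Lemma 3, eventually the class of $P$ and the class of $\hat P_n$ both receive a strict majority. They are therefore the same. □

If a rule is known to succeed only outside an exceptional set $N$, Theorem 2 applies to $\mathcal P\setminus N$. The code then needs no larger exceptional set.

## 3 Classification Among Overlapping Sets

We now ask one code to answer countably many questions about $P$. The times from which the answers become reliable may grow arbitrarily fast, so the sum $r(P)$ need not converge. Instead we make the greedy construction prefer simple hypotheses. By (2.4), each hypothesis it selects comes with a test that separates it from simpler ones. A deterministic form of this preference appears in the recovery of Baire class one functions by Darji and Evans (1995).

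For use in Section 5, we allow the precision of the data to grow. Let $\mathcal B_1\subset\mathcal B_2\subset\cdots$ be $\sigma$-fields of Borel sets, and let $\Omega_n=(\Sigma^n,\mathcal B_n^{\otimes n})$. The observations are i.i.d., and each $P\in\mathcal P$ has densities $p_n$ on $\Omega_n$ as in Section 2. A *statistic of order $k$* is a measurable $f:\Omega_k\to[0,1]$, and $Pf$ is its mean.

**Lemma 4** Suppose that, for some integer $D\ge1$,
$$P\big(p_n>2^{n^D}\big)=O(n^{-3})\qquad\text{for every }P\in\mathcal P.\tag{3.1}$$
Let $f_1,f_2,\ldots$ be statistics whose means separate the members of $\mathcal P$. Give $\mathcal P$ the topology of convergence of these means, and let $F_1,F_2,\ldots\subset\mathcal P$ be closed. Then there is a code such that, for every $P\in\mathcal P$, almost surely
$$\hat P_n\to P\qquad\text{and}\qquad\mathbf 1_{F_j}(\hat P_n)\to\mathbf 1_{F_j}(P)\quad\text{for every }j.$$

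**Proof** Logarithms in this proof have base $2$. Put
$$c(P)=\sum_j2^{-j}\mathbf 1\{P\notin F_j\},\qquad\kappa=\frac1{20D}.$$
The tasks are the pairs $(n,l)$ with $n\ge n_0$ and $1\le l\le n$, where $n_0$ is large in terms of $D$. Take $\Lambda_{(n,l)}=n^D$ and $\mathcal C_{(n,l)}=\{c\le l/n\}$.

a) *The code.* For an admissible list $\sigma$, let $H_n^\sigma$ consist of the $f_j$ with $j\le n$ and order at most $\sqrt n$, together with the indicators of the sets $U_i$ with $n_i\le n^\kappa$. These entries have $u_i\ge4^{-n^{1/20}}$, so
$$|H_n^\sigma|\le n+4^{n^{1/20}}.$$
Take $k=\lfloor\sqrt n\rfloor$ disjoint blocks of length $k$ in the sample, and evaluate each $f\in H_n^\sigma$ at the start of each block. Let $E_n^\sigma(Q)$ be the event that, for some such $f$, the average over the blocks differs from $Qf$ by more than $n^{-1/6}$. For $n\ge n_0$ and every $Q$, Hoeffding's inequality gives
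$$Q(E_n^\sigma(Q))\le2|H_n^\sigma|e^{-2kn^{-1/3}}\le2^{-n^{1/6}}.\tag{3.2}$$
Define
$$b^\sigma_{(n,l)}=n^{-D-6}\Big[1+\sum_iu_iq_{i,n}\big(1+2^{n^{1/6}}\mathbf 1_{E_n^\sigma(Q_i)}\big)\Big].$$
These functions increase with $\sigma$ and exceed $2^{-n^D}$. By (3.2) their integrals are at most $3n^{-D-6}$. The left side of (2.2) is thus at most $3\sum_{n\ge n_0}n^{-2}\le1/48$.

Take the list from Lemma 2 and drop $\sigma$ from the notation. Use the weights
$$w_i=u_ia_{\tau_i},\qquad a_{(n,l)}=2^{-\lceil(\log n)^{1+l/n}\rceil}.$$

b) *Convergence of the means.* Fix $P$, and let $\tau(n)=(n,\max\{1,\lceil nc(P)\rceil\})$. By (2.3), (3.1), (3.2) and the Borel–Cantelli lemma, almost surely for all large $n$,
$$g_{\tau(n)}(X^n)\ge b_{\tau(n)}(X^n),\qquad X^n\notin E_n(P).$$
The maximal score is then at least $a_{\tau(n)}b_{\tau(n)}(X^n)>0$. Let $i$ be a maximizing entry. Keep only the $i$-th term of $b_{\tau(n)}$, cancel $u_iq_{i,n}(X^n)$, and take logarithms. Since $Q_i\in\mathcal C_{\tau_i}$, we obtain
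$$(\log n_i)^{1+c(Q_i)}+n^{1/6}\mathbf 1\{X^n\in E_n(Q_i)\}\le(\log n)^{1+c(P)+1/n}+(D+6)\log n+1.\tag{3.3}$$
The right side is $O((\log n)^{1+c(P)})$. So $X^n\notin E_n(Q_i)$ for large $n$, and
$$|Q_if-Pf|\le2n^{-1/6}\qquad\text{for all }f\in H_n.\tag{3.4}$$
In particular, $\hat P_n\to P$.

c) *The estimate is not too complex.* Fix $\varepsilon>0$. Suppose that $n$ is large and that a maximizing entry has $c(Q_i)\ge c(P)+\varepsilon$. Then $n_i\le n^\kappa$, since otherwise the left side of (3.3) would be at least $(\kappa\log n)^{1+c(P)+\varepsilon}$. Thus $\mathbf 1_{U_i}\in H_n$. Also $P\in\mathcal C_{\tau_i}$, because $c(P)<c(Q_i)$.

Now (2.4), (3.1) and (3.4) give, with a constant $C_P$,
$$\varepsilon-C_P/n_i\le2n_i^2n^{-1/6}\le2n^{-1/15}.$$
For large $n$ this forces $n_i\le2C_P/\varepsilon$. Only finitely many entries have such sizes. Those with $c(Q_i)\ge c(P)+\varepsilon$ differ from $P$, so by b) each of them is selected only finitely often. Hence $\limsup c(\hat P_n)\le c(P)$.

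d) *Membership.* If $P\notin F_j$, then eventually $\hat P_n\notin F_j$, because $F_j$ is closed. If $P\in F_j$ but $\hat P_n\notin F_j$ infinitely often, it follows that $\limsup c(\hat P_n)\ge c(P)+2^{-j}$. This contradicts c). □

**Theorem 3** Assume M-$\varphi$ with $\varphi(t)=(\log(e+t))^\gamma$ for some $\gamma>0$. Let $\theta$ map $\mathcal P$ into a separable metric space $(\Theta,d)$. Suppose that some measurable estimators $T_k$ converge to $\theta(P)$ in probability, for every $P\in\mathcal P$. Then there is a code such that, for every $P\in\mathcal P$, almost surely
$$\theta(\hat P_n)\to\theta(P)\qquad\text{and}\qquad\|\hat P_n-P\|_{TV}\to0.$$

**Proof** Let every $\mathcal B_n$ be the Borel $\sigma$-field. By Markov's inequality,
$$P\big(p_n>2^{n^D}\big)\le nP\big(\log_2p>n^{D-1}\big)=O\big(n^{1-\gamma(D-1)}\big).$$
So (3.1) holds for $D\ge1+4/\gamma$.

As statistics, take the indicators of a countable algebra generating the Borel sets, and the indicators of the events $\{d(T_k,z)<\rho\}$. Here $z$ ranges over a countable dense subset of $\Theta$ and $\rho$ over the positive rationals. The sets
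$$F_{z,\rho,m}=\{Q\in\mathcal P:Q(d(T_k,z)<\rho)\ge1/2\text{ for all }k\ge m\}$$
are closed, and their members satisfy $d(\theta(Q),z)\le\rho$. If $d(\theta(P),z)<\rho$, then $P\in F_{z,\rho,m}$ for some $m$.

Closed total variation balls are also closed in this topology, since that distance is a supremum over the algebra. Include the balls with rational radii and centers in a countable total variation dense subset of $\mathcal P$. By Lemma 4, $\hat P_n$ eventually lies in each of these countably many sets that contains $P$. Both limits follow. □

Taking $\theta$ constant shows that every family with $\int p\log(e+p)\,d\lambda<\infty$ for each member has a code that is consistent in $L^1$ at all its members. No approximation in relative entropy is needed.

## 4 Sharpness of the Moment Conditions

We first show that below the threshold of Theorem 1 the whole method of penalized likelihood can fail.

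A *penalty* is any sequence of nonrandom functions $\mathrm{pen}_n:\mathcal M_1(\Sigma)\to(-\infty,\infty]$. On a countable $\Sigma$, call $Q$ a *near-maximizer* at $x\in\Sigma^n$ if $\mathrm{pen}_n(Q)<\infty$ and
$$\log Q^n(x)-\mathrm{pen}_n(Q)\ge\sup_{R}\big[\log R^n(x)-\mathrm{pen}_n(R)\big]-n.$$
This includes MDL estimates, posterior modes of discrete priors, and maximum likelihood over arbitrary nonrandom sieves. No summability of the penalties is required.

We need a finite configuration in which two families of measures cannot be balanced by any choice of weights. It is constructed in the Appendix.

**Lemma 5** Let $0<\varepsilon<1$, $K=\lceil20000\,\varepsilon^{-4}\rceil$ and $\delta=2^{-5K}$. There are a set $Y$ with $|Y|\le2^{4K}$, disjoint nonempty finite index sets $I_0,I_1$, and measures $\nu_a$ on $Y$ for $a\in I_0\cup I_1$, with the following properties.

1) $1/4\le\nu_a(Y)\le1$, and $\nu_a(y)\ge\delta$ for all $y$.

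2) Let $W:I_0\cup I_1\to[0,\infty)$ be not identically zero, and put $g_h(y)=\max_{a\in I_h}W(a)\nu_a(y)$. Then for some $h\in\{0,1\}$ and $a\in I_h$,
$$\nu_a\{y:g_h(y)<\varepsilon g_{1-h}(y)\}\ge1/8.$$

**Theorem 4** Suppose that $\liminf_{t\to\infty}\varphi(t)/\psi(t)=0$. There are a countable compact space $\Sigma$, a probability measure $\lambda$, and sets $A_0,A_1$ of strictly positive densities, compact in total variation, such that the following hold.

1) $\int p\,\varphi(p)\,d\lambda$ is bounded on $A_0\cup A_1$.

2) Some clopen event has probability $1/3$ throughout $A_0$ and $2/3$ throughout $A_1$.

3) For every penalty there are $h$ and $P\in A_h$ for which the events
$$M_n=\{\text{no member of }A_h\text{ is a near-maximizer at }X^n\}$$
satisfy $P(M_n\text{ infinitely often})=1$ and $\limsup_nP(M_n)>1/60$.

By 2), a simple count separates $A_0$ from $A_1$ with uniformly exponential error bounds. By 3), no penalized likelihood estimate with values in $A_0\cup A_1$ is consistent in the weak topology, even in probability. Allowing candidates outside $A_0\cup A_1$ does not make the estimate fall in the correct class.

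**Proof** a) *The family.* Starting from $n_0=1$, we choose integers $n_d\ge2^{d+2}n_{d-1}$ recursively. Given the earlier stages, put
$$\beta_d=\tfrac13\min\{\tfrac12,\ \delta_1/n_1,\ldots,\delta_{d-1}/n_{d-1}\}.$$
Apply Lemma 5 with $\varepsilon_d=(\beta_d/e)^{n_d}$, obtaining $K_d,\delta_d,Y_d,I_{d,0},I_{d,1}$. We can choose $n_d$ so that
$$\varphi(2^{4K_d})/n_d\le2^{-d}.\tag{4.1}$$
To see this, write $K(n)$ for the value of $K_d$ when $n_d=n$. Then $\psi(2^{4K(n)})=O(n)$. Take $t\to\infty$ along a sequence on which $\varphi(t)/\psi(t)\to0$, and let $n$ be the largest integer with $2^{4K(n)}\le t$. Then $\psi(t)=O(n)$, so $\varphi(2^{4K(n)})\le\varphi(t)=o(n)$.

Let $\Sigma=\{0,1\}\times(\{*\}\cup Y_1\cup Y_2\cup\cdots)$, where the $Y_d$ are disjoint and accumulate at $*$. For $h\in\{0,1\}$ and $a_d\in I_{d,h}$, define $P_{h,a_1,a_2,\ldots}$ as follows. The two coordinates are independent. The first equals $h$ with probability $2/3$. The second equals $y\in Y_d$ with probability $\nu_{a_d}(y)/n_d$, and otherwise equals $*$.

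Let $A_h$ be the set of these laws. It is the image of a product of finite sets under a map that is continuous in total variation, so it is compact. Property 2) holds for the event that the first coordinate is $1$.

Let $\lambda$ be the product of a fair coin and the law that gives mass $1/2$ to $*$ and spreads mass $2^{-d-1}$ uniformly on $Y_d$. Every density is at most $3$ over $*$, and at most $|Y_d|\le2^{4K_d}$ over $Y_d$. By (4.1), $\int p\,\varphi(p)\,d\lambda\le\varphi(3)+1$.

b) *One sample size.* Fix a penalty and $d$, and let $n=n_d$. Call a sample *isolated at* $y\in Y_d$ if exactly one observation has its second coordinate in $\bigcup_{j\ge d}Y_j$, and that coordinate is $y$. If $x$ is such a sample and $Q$ has $d$-th index $a$, then
$$\beta_d^{\,n}\,\nu_a(y)/n\le Q^n(x)\le\nu_a(y)/n.\tag{4.2}$$
Let $W(a)$ be the supremum of $e^{-\mathrm{pen}_n(Q)}$ over the members of $A_0\cup A_1$ with $d$-th index $a$.

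Suppose first that $W$ is finite and not identically zero. Lemma 5 gives $h_d$ and $a_d\in I_{d,h_d}$ for which the set $Z_d=\{g_{h_d}<\varepsilon_dg_{1-h_d}\}$ has $\nu_{a_d}(Z_d)\ge1/8$. If a member of $A_{h_d}$ is a near-maximizer at a sample isolated at $y$, then (4.2) gives
$$g_{h_d}(y)\ge e^{-n}\beta_d^{\,n}g_{1-h_d}(y)=\varepsilon_dg_{1-h_d}(y).$$
So no member of $A_{h_d}$ is a near-maximizer at a sample isolated at a point of $Z_d$.

If $W$ vanishes identically or takes the value $\infty$, no member of $A_0\cup A_1$ is a near-maximizer at any isolated sample. In that case take $h_d=0$, any $a_d\in I_{d,0}$, and $Z_d=Y_d$.

c) *One law.* Some $h$ equals $h_d$ for infinitely many $d$. Choose $P\in A_h$ with $d$-th index $a_d$ for all these $d$. For such $d$, consider the event that the block $X_{n_{d-1}+1},\ldots,X_{n_d}$ is isolated at a point of $Z_d$. These events are independent. Since $\sum_{j\ge d}1/n_j\le2/n_d$, their probabilities are at least
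$$\frac{n_d-n_{d-1}}{8n_d}\Big(1-\frac2{n_d}\Big)^{n_d}\longrightarrow\frac{e^{-2}}8>\frac1{60}.$$
The probability that one of the first $n_{d-1}$ observations lies over $\bigcup_{j\ge d}Y_j$ is at most $2n_{d-1}/n_d\le2^{-d-1}$. Part b) and the two Borel–Cantelli lemmas now give 3). □

Classification requires strictly more than weak convergence does. In particular, M-$\psi$ is not enough for Theorem 2.

**Theorem 5** Suppose that $\liminf_{t\to\infty}\varphi(t)/\psi(t)<\infty$. There is a family $\mathcal P=A\cup B$ on a countable space, satisfying M-$\varphi$, in which some rule decides between $A$ and $B$ with almost surely finitely many mistakes at every member, but no code does.

**Proof** a) *The family.* Put $\gamma_d=2^{-d-1}$ and $K(d,n)=\lceil e^{3\gamma_dn}\rceil$. There is a constant $C$ such that, for each $d\ge1$, infinitely many $n\ge2^d$ satisfy
$$2^{d+3}n\le4^{K(d,n)},\qquad\varphi(8^{K(d,n)})\le C\gamma_dn.\tag{4.3}$$
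Indeed, there are a constant $C_0$ and arbitrarily large $t$ with $\varphi(t)\le C_0\psi(t)$. Take the largest $n$ with $8^{K(d,n)}\le t$. Then $\psi(t)\le4\gamma_dn$ when $t$ is large, so $C=4C_0$ works. Call these $n$ *allowed* for $d$.

For each allowed pair $(d,n)$ take a separate binary tree of depth $K=K(d,n)$. For a leaf $z$, let $\pi_z$ be uniform on the $K$ nonroot vertices of the path to $z$. The average $s_{d,n}$ of the $\pi_z$ gives mass $2^{-l}/K$ to each vertex of depth $l\ge1$.

Consider sequences $\omega=((n_1,z_1),(n_2,z_2),\ldots)$, where $n_d$ is allowed for $d$ and $z_d$ is a leaf of the tree $(d,n_d)$. With an extra point $*$, define
$$P_\emptyset=\delta_*,\qquad P_{\omega,(n,z)}=(1-1/n)P_\omega+\pi_z/n.$$
For infinite $\omega$, let $P_\omega$ be the limit in total variation. Let $A$ be the set of these limits.

Let $\lambda'$ be the measure $\sum_{d,n}2^{-d-2}n^{-2}s_{d,n}$, completed to a probability measure by a mass at $*$. For each finite $\omega$, of length $d-1$ say, add a new point $*_\omega$ and put
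$$R_\omega=(1-\gamma_d)P_\omega+\tfrac12\gamma_d\lambda'+\tfrac12\gamma_d\delta_{*_\omega}.$$
Let $B$ be the set of the $R_\omega$. The rule that answers $B$ as soon as a point $*_\omega$ has appeared, and $A$ until then, makes finitely many mistakes almost surely.

Let $\lambda$ be the average of $\lambda'$ and a law charging all the points $*_\omega$. Each $R_\omega$ has a bounded density. A member of $A$ has density at most $4$ at $*$. Its $d$-th path has mass at most $1/n_d$, and there the density is at most $2^{d+3}n_d2^K\le8^K$. So (4.3) gives M-$\varphi$.

b) *Failure of codes.* A successful code contains every $R_\omega$, since no other member of $\mathcal P$ charges $*_\omega$. Fix such a code, a sequence $\omega$ of length $d-1$, and a large $n$ allowed for $d$. Write $\gamma=\gamma_d$ and $K=K(d,n)$.

Choose a leaf $z$ uniformly and draw $n$ observations from $P_{\omega,(n,z)}$. With probability at least $1/e$, exactly one observation $y$ falls in the tree $(d,n)$. Given this, $y$ has law $s_{d,n}$ and is independent of the remaining sample $x$, which has law $P_\omega^{n-1}$. If $y$ has depth $l$ and $n$ is large, the score of $R_\omega$, computed with point masses, is at least
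$$e^{-2\gamma n}P_\omega^{n-1}(x)\,2^{-l}/K.$$
Here we used $1-\gamma\ge e^{-3\gamma/2}$ to absorb the constant and polynomial factors.

For $Q\in A\cap\Gamma$ put $W_Q=2^{-L(Q)}Q^{n-1}(x)/P_\omega^{n-1}(x)$. The law $Q$ charges at most one path of the tree, with mass at most $1/K$ per vertex. It can match the score of $R_\omega$ only if $y$ lies on that path and $2^{-l}\le W_Qe^{2\gamma n}$. The set of such $y$ has $s_{d,n}$-measure at most $2W_Qe^{2\gamma n}/K$.

Since $E\sum_QW_Q\le1$, the conditional probability that some member of $A\cap\Gamma$ matches $R_\omega$ is at most $2e^{-\gamma n}$. Hence for every large allowed $n$ there is a leaf $z$ such that, under $P_{\omega,(n,z)}$, with probability greater than $1/3$ no maximizer at time $n$ lies in $A$.

Choose the pairs $(n_d,z_d)$ successively in this way, with $n_{d+1}\ge24n_d$. The limit $P\in A$ is within $1/(23n_d)$ of its $d$-th stage in total variation. Under $P$, the code therefore fails at each time $n_d$ with probability at least $1/3-1/23>1/4$. □

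Theorems 1, 2, 4 and 5 combine into two exact statements.

**Corollary 1** Let $\varphi:[0,\infty)\to[0,\infty)$ be nondecreasing.

1) Every family satisfying M-$\varphi$ has a penalized likelihood estimate, with values in the family and a nonrandom penalty, that is everywhere consistent in the weak topology, if and only if
$$\liminf_{t\to\infty}\varphi(t)/\log\log t>0.$$

2) In every family satisfying M-$\varphi$, every countable partition that can be decided with almost surely finitely many mistakes can be so decided by a code, if and only if
$$\lim_{t\to\infty}\varphi(t)/\log\log t=\infty.$$

## 5 Applications to Undominated Families and Dependent Observations

Zeitouni and Kulkarni work with all probability measures on a compact metric space $\Sigma$. Exact observations then have no likelihood, but observations recorded with finite precision do. Take successively finer finite Borel partitions $\xi_n$ of $\Sigma$, with at most $n$ cells and with mesh tending to zero. Let $\xi_n(x)$ be the cell containing $x$. The description length is now
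$$L(Q)-\sum_{i=1}^n\log_2Q(\xi_n(X_i)).\tag{5.1}$$

Let $G$ be a prior on $\mathcal M_1(\Sigma)$. Their structural assumption A-1 on a set $A$ provides weakly closed sets $B_m$ and weakly open sets $O_m\supset B_m$, namely the dilations of their sets $C_m$, with two properties. Each member of $A$ lies in $B_m$ for all large $m$, and the set
$$N_A=(\limsup_mO_m)\setminus A$$
is $G$-null. This is the exceptional set of their rule.

**Corollary 2** Let $A_1,A_2,\ldots$ satisfy A-1, and put $N=\bigcup_iN_{A_i}$. There is a code with the following property. For every $P\notin N$ and every $i$, almost surely for all large $n$, the minimizer of (5.1) belongs to $A_i$ if and only if $P$ does.

**Proof** Take $\mathcal P=\mathcal M_1(\Sigma)\setminus N$ and $\mathcal B_n=\sigma(\xi_n)$, and let $\lambda_n$ be uniform on the cells of $\Sigma^n$. Then $p_n\le n^n$, so (3.1) holds with $D=2$. Use the indicators of cells as statistics. Convergence of their means implies weak convergence, so weakly closed sets are closed in the sense of Lemma 4.

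For each $A=A_i$ we have
$$\mathcal P\cap A=\bigcup_j\Big(\mathcal P\cap\bigcap_{m\ge j}B_m\Big),\qquad\mathcal P\setminus A=\bigcup_j\Big(\mathcal P\cap\bigcap_{m\ge j}O_m^c\Big).$$
Apply Lemma 4 to all the closed sets in these unions. □

Thus both of their classification rules can be replaced by a single two-part code, with the same exceptional set.

Finally, Lemma 3 transfers rates of convergence, under any form of dependence.

**Corollary 3** Let $\mathcal P$ be a family of process laws with densities $p_n$ with respect to probability measures $\lambda_n$. Let $\Lambda_n\ge n$ be such that $p_n(X^n)\le2^{\Lambda_n}$ eventually, almost surely, under each $P\in\mathcal P$. Suppose that estimators $T_n$ of a parameter $\theta$ in a metric space, and numbers $\rho_n$, satisfy
$$\sum_nn^4\Lambda_nP\big(d(T_n,\theta(P))>\rho_n\big)<\infty\qquad\text{for every }P\in\mathcal P.$$
Then some code satisfies $d(\theta(\hat P_n),\theta(P))\le2\rho_n$ eventually, almost surely, under each $P\in\mathcal P$.

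**Proof** Apply Lemma 3 with one index of each size and $E_n(P)=\{d(T_n,\theta(P))>\rho_n\}$. Then use the triangle inequality. □

For example, consider Markov chains of finite order whose initial and transition densities, relative to a fixed probability measure, are bounded by constants depending on the chain. One may take $\Lambda_n=n^2$. If a family of such chains has an order estimator with error probability $O(n^{-8})$ at each member, then some two-part code determines the order with almost surely finitely many mistakes.

## Appendix

**Proof of Lemma 5** The idea is to let the two families take turns covering each other. Each of three rounds multiplies the total weight by a factor of order $\varepsilon K$. A fourth round concentrates this weight on a single index, whose weight would then exceed the largest one.

a) *Construction.* Take two copies, numbered $0$ and $1$, of the binary tree of depth $3K$, with roots $o_0,o_1$. Let $Y$ consist of the nonroot vertices and of the pairs $(z,k)$, where $z$ is a leaf and $1\le k\le3K$. Then $|Y|\le(4+6K)2^{3K}\le2^{4K}$.

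For a vertex $v$ of depth $0$, $K$ or $2K$, let $s_v$ give mass $2^{-l}/K$ to each descendant $l$ levels below $v$, for $1\le l\le K$. For a leaf $z$, let $s_z$ be uniform on the $3K$ pairs $(z,k)$. These are probability measures.

Each copy supplies indices of four types.

- For $j=1,2,3$, the indices of type $j$ are the vertices $v$ of depth $jK$. Let $\pi_v$ be uniform on the last $K$ vertices of the path from the root to $v$.
- The indices of type $4$ are the pairs $a=(S,k)$, where $1\le k\le3K$ and $S$ is a set of $2^k$ leaves of that copy. Let $\pi_a$ be uniform on $S\times\{k\}$, and let $s_a=0$.

An index of type $j$ in copy $i$ belongs to $I_{i+j}$, with subscripts read modulo $2$. For $a\in I_h$ put
$$\nu_a(y)=\tfrac14\big(\pi_a(y)+s_a(y)+s_{o_h}(y)\big)+\delta.$$
Property 1) follows because $\delta|Y|\le1/4$.

Suppose that 2) fails for some $W$. Normalize so that $\max W=1$, and let the maximum be attained in $I_i$. From now on we work in copy $i$, and we set $W(o_i)=1$. Then
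$$g_{i+j}\ge\tfrac14W(v)s_v\qquad\text{for every vertex }v\text{ of depth }jK,\quad0\le j\le3.\tag{A.1}$$
Say that $y$ is *$h$-covered* if $g_h(y)\ge\varepsilon g_{1-h}(y)$. Since $\nu_a\ge\pi_a/4$, the failure of 2) implies
$$\pi_a\{y:y\text{ is }h\text{-covered}\}>1/2\qquad\text{for all }h\text{ and all }a\in I_h.\tag{A.2}$$

b) *One round.* Let $v$ have depth $jK$ with $j\le2$. Suppose that $W(v)\ge(\varepsilon/2)^j2^{-m}$ for an integer $0\le m\le jK$. We claim that there are a set $Z$ of descendants of $v$ at depth $(j+1)K$ and integers $1\le l(z)\le K$ such that
$$W(z)\ge(\varepsilon/2)^{j+1}2^{-m-l(z)}\quad(z\in Z),\qquad\sum_{z\in Z}2^{-l(z)}\ge K/4.\tag{A.3}$$

Put $h=i+j+1$. Let $y$ be an $h$-covered vertex $l$ levels below $v$, where $1\le l\le K$. By (A.1),
$$g_h(y)\ge\frac{(\varepsilon/2)^{j+1}2^{-m-l}}{2K}\ge\frac{\varepsilon^32^{-3K}}{16K}>\delta.$$
The only indices in $I_h$ that give $y$ more mass than $\delta$ are the vertices $z$ of type $j+1$ whose paths pass through $y$. Each of them gives $y$ the mass $1/(4K)+\delta\le1/(2K)$. Since $W\le1$, one of them attains $g_h(y)$, and it satisfies
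$$W(z)\ge(\varepsilon/2)^{j+1}2^{-m-l}.$$

Let $Z$ consist of the descendants of $v$ at depth $(j+1)K$ that satisfy this inequality for some $1\le l\le K$, and let $l(z)$ be the least such $l$. Let $N_l$ be the number of $h$-covered vertices $l$ levels below $v$. Distinct vertices on one level lie on distinct paths, so $N_l\le|\{z\in Z:l(z)\le l\}|$. Averaging (A.2) over the $2^K$ paths below $v$ gives
$$\frac K2<\sum_{l=1}^K2^{-l}N_l\le\sum_{z\in Z}\sum_{l\ge l(z)}2^{-l}=2\sum_{z\in Z}2^{-l(z)}.$$
This proves (A.3).

c) *Conclusion.* Apply (A.3) three times, starting from the root with $m=0$. We obtain a set of leaves $z$, with integers $3\le m(z)\le3K$, such that
$$W(z)\ge(\varepsilon/2)^32^{-m(z)},\qquad\sum_z2^{-m(z)}\ge K^3/64.$$
Some value $m$ is shared by at least $2^mK^2/192$ of these leaves. Among them choose a set $S$ of size $2^k$, where $1\le k\le3K$ and $2^k\ge2^mK^2/384$.

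The index $(S,k)$ belongs to $I_i$. By (A.2), some $y=(z,k)$ with $z\in S$ is $i$-covered. Every index in $I_i$ gives $y$ mass at most $2^{-k}/4+\delta\le2^{-k}/2$. Using $W\le1$ and (A.1), we get
$$\frac{2^{-k}}2\ge g_i(y)\ge\varepsilon g_{1-i}(y)\ge\frac{\varepsilon(\varepsilon/2)^32^{-m}}{12K}.$$
Therefore $K^2/384\le2^{k-m}\le48K\varepsilon^{-4}$, that is, $K\le18432\,\varepsilon^{-4}$. This contradicts the choice of $K$. □
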